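# Limits of Sequentialization in Synchronous Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous dynamic logic (SDL) verifies a parallel synchronous program by rewriting it into a sequential one. We determine how far this method can go.

For a fixed number $k\ge2$ of sequential threads with pure signals and sizes at most $n_1\le\dots\le n_k$, the smallest equivalent sequential program has worst-case size $2^{\Theta(F)}$, where $F=n_1\cdots n_{k-1}(1+\log(n_k/n_{k-1}))$. The same tight bound holds for the intersection and the shuffle of $k$ regular expressions over $2k$ letters.

Proofs cannot avoid the blow-up. Some valid formulas of length polynomial in $k$ need proofs of length $2^{\Omega(2^k/k)}$, even with cut and with all valid parallel-free formulas as axioms. With valued signals, a two-thread program has no sequential equivalent, and a valid formula about it has no proof.

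The results on proofs concern the SDL calculus with standard substitution and with three unsound temporal rules repaired. If a one-thread composition is identified with its thread, they cover proofs without nested parallel operators.

## 1 Introduction

A synchronous model describes a reactive system as threads that advance in lock-step and communicate by signals. Zhang [1] proposed synchronous dynamic logic (SDL) for verifying such models deductively. Its calculus decomposes sequential programs by the usual rules of dynamic logic. A parallel program is unfolded instant by instant, and the rule $(\cap,\mathit{seq})$ solves the resulting equations to obtain a sequential program. According to [1], this keeps the state space linear (Sect. 4), and the calculus is complete relative to arithmetic (Theorem 5.2).

The method raises three questions. Firstly, how small could the sequential program be if $(\cap,\mathit{seq})$ were implemented optimally? Secondly, must a proof pay that price? With cut, it might reason about several small over-approximations and never sequentialize the given program. Thirdly, does a sequential equivalent always exist?

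Throughout, $k\ge2$ and $2\le n_1\le\dots\le n_k$, logarithms are binary, and
$$N=n_1\cdots n_k,\qquad A=n_1\cdots n_{k-1},\qquad F=A\,\bigl(1+\log(n_k/n_{k-1})\bigr).$$
We give the following answers.

1. **Programs (Theorem 3.1).** For fixed $k$ and sequential threads with pure signals, the worst-case size is $2^{\Theta(F)}$. The lower bound uses no signals. Auxiliary variables with $M$ joint values change the exponent to $\Theta(F/M)$, up to an additive $O(\log N)$.
2. **Proofs (Theorem 5.1).** There is a valid partial-correctness formula about $k$ buffers and one observer whose proofs have length at least $\frac14 2^{F/(36k)}$. For one-place buffers this is doubly exponential in $k$. The bound survives any simplification of the output of $(\cap,\mathit{seq})$ that preserves its language of macro events.
3. **Valued signals (Theorem 5.2).** A program with five macro events has no sequential equivalent, and a valid formula about it is unprovable. This remains so if an oracle supplies a sequential equivalent of a parallel composition whenever one exists. Hence the repaired calculus is not relatively complete.

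The calculus as printed derives false formulas, so statements 2 and 3 refer to its sound repair. Sect. 4 gives the repair and our conventions on substitution and on one-thread compositions.

The first result also improves the bounds for ordinary regular expressions. For the intersection of two expressions, the best bounds we know of are $2^{\Omega(n_1)}$ and $2^{O(n_1(1+\log(n_2/n_1)))}$ [4, 5]. We show that the upper bound is the right one. For $k$ expressions of size $n$, the upper bound $2^{O(n^k)}$ of [3] becomes the tight bound $2^{\Theta(n^{k-1})}$.

The main new tool is a class of non-standard models in which a parallel program may suffer a fault after an arbitrarily complicated run. A small sequential program can reproduce the fault by a real run, so a proof that uses only small sequential programs cannot exclude it.

Sect. 2 recalls synchronous programs and Sect. 3 treats program size. Sect. 4 sets up the proof system and the fault models, which Sect. 5 applies. Sects. 6 and 7 discuss earlier work and open questions. The combinatorial proofs are in the appendices.

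## 2 Synchronous Programs

We follow [1]. Programs $p$ and macro events $\alpha$ are given by
$$p::=\mathbf 1\mid\mathbf 0\mid\alpha\mid p;p\mid p\cup p\mid p^*\mid\cap(p,\dots,p),\qquad \alpha::=\epsilon\mid \mathit{evt}.\alpha .$$
A micro event $\mathit{evt}$ is a test $\psi?$, an assignment $x:=e$, an emission $\sigma!e$, a presence test $\hat\sigma(u)?$ or an absence test $\bar\sigma?$. Terms use $+,-,\cdot$ and integer division. A signal is *pure* if it carries no value.

A *parallel term* is a program $\cap(p_1,\dots,p_k)$, and the $p_i$ are its *threads*. A program is *sequential* if it contains no $\cap$, and *closed* if signals occur only inside parallel terms. The *size* $|p|$ is the number of nodes of its syntax tree. A macro event counts as one node, however long it is.

A state maps variables to integers, and a closed macro event denotes a partial function on states. The semantics of [1] passes through words of macro events, which we make explicit.

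**Definition 2.1 (Words and Traces).** For sequential $p$, let $W(p)$ be the language of $p$ read as a regular expression over macro events.

For a parallel term $Q$, resolve all choices and stars in its threads, and merge the results instant by instant [1, Defs. 3.16–3.22]. The outcome is either blocked or a word of closed macro events. Let $W(Q)$ be the set of these words. The regular operations extend $W$ to all closed programs.

A *run* of $\alpha_1\cdots\alpha_\ell$ is a trace $s_0\cdots s_\ell$ with $s_j=\alpha_j(s_{j-1})$. The set of runs of the words in $W(p)$ is $\mathit{val}(p)$.

We need the following facts about merging.

- Finished threads drop out. A single remaining thread is merged by the same procedure, and the empty composition is $\mathbf 1$.
- A merge keeps tests and assignments and erases signal events. It is syntactic, and commutes with substitution and renaming. With pure signals, it depends only on the current macro events and leaves the continuations unchanged.
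- Suppose an instant has no absence test and no emission preceded by a signal test. Then its merge is constructive, and it blocks exactly when some tested signal is not emitted.
- If $\hat\sigma(u)?$ meets a single emission $\sigma!e$, then $e$ is substituted for $u$ in the continuation of the receiving thread.

The variable $u$ is lexically scoped, so this substitution commutes with resolving choices and stars, as the soundness proof in [1] requires. As in [1], all programs are assumed well defined, that is, their merges are constructive.

Formulas extend first-order arithmetic by $[p]\phi$ and $[p]\Box\phi$ for closed $p$. They say that $\phi$ holds in the last state, respectively in every state, of each trace of $p$ from the current state.

## 3 Size of Sequentialized Programs

### 3.1 Control Graphs and Treedepth

The *control graph* $H_p$ of a sequential program is built between an entry and an exit vertex.

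- A macro event gives a labelled edge, $\mathbf 1$ gives a silent edge, and $\mathbf 0$ gives no edge.
- For $p\cup q$, both parts use the given entry and exit.
- For $p;q$, a new vertex is the exit of $p$ and the entry of $q$.
- For $p^*$, a new vertex is both entry and exit of $p$. Silent edges lead to it from the given entry, and from it to the given exit.

The directed paths from entry to exit, with repetitions allowed, spell exactly $W(p)$.

The *treedepth* $\mathrm{td}(H)$ ignores directions and loops. It is $0$ for the empty graph, the maximum over the components for a disconnected graph, and $1+\min_c\mathrm{td}(H-c)$ for a connected graph. It is monotone under subgraphs, and deleting a vertex lowers it by at most one. Replacing each vertex by a clique of $j$ copies multiplies it by at most $j$.

**Proposition 3.1 (Control Graphs).** $H_p$ has at most $|p|+1$ vertices, treewidth at most $2$, and $\mathrm{td}(H_p)\le3\log(4|p|)$.

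A *lazy walk* is a sequence of vertices in which consecutive entries are equal or adjacent.

**Definition 3.1 (Forcing Walks).** A walk $\gamma$ in a graph $G$ is *forcing for $H$* if the following holds. Whenever $c_0\cdots c_\ell$ is a lazy walk in $H$ and $v_0\cdots v_\ell$ arises from $\gamma$ by repeating entries, there are $i<j$ with $c_i=c_j$ and $v_i\ne v_j$.

Intuitively, a machine with graph $H$ that follows $\gamma$ must lose track of its position in $G$.

**Proposition 3.2 (Existence of Forcing Walks).** If $G$ and $H$ are finite, $G$ is connected and $\mathrm{td}(H)<\mathrm{td}(G)$, then some walk in $G$ is forcing for $H$.

From now on, $G$ is the grid on $\prod_i\{0,\dots,n_i-1\}$. Its *moves* are the signed unit vectors $\pm\delta_1,\dots,\pm\delta_k$.

**Proposition 3.3 (Treedepth of the Grid).** $\mathrm{td}(G)\ge F/(12k)$.

The three propositions are proved in Appendix A.

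### 3.2 Tight Bounds

**Definition 3.2 (Implementations).** An *$M$-implementation* of $Q$ is a closed sequential program $q$, with a set of auxiliary variables that do not occur in $Q$, satisfying two conditions. Both refer to traces that start with all auxiliary variables equal to $0$.

1. On these traces of $q$, the tuple of auxiliary variables takes at most $M$ values in total.
2. After the auxiliary variables are erased, $q$ and $Q$ have the same such traces.

Every sequential $q$ with $\mathit{val}(q)=\mathit{val}(Q)$ is a $1$-implementation. An implementation may use arbitrary arithmetic tests and assignments.

**Theorem 3.1 (Size of Sequentialization).** Let $M\ge1$.

(a) Let $Q=\cap(p_1,\dots,p_k)$, where the $p_i$ are sequential, use only pure signals, and satisfy $|p_i|<n_i$. Then $Q$ has an $M$-implementation $q$ of size $O(N^6\,2^{30F/M})$. For $M=1$ we can take $W(q)=W(Q)$.

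(b) There are sequential programs $p_i$ without signals, with $|p_i|<7n_i$, such that every $M$-implementation of $\cap(p_1,\dots,p_k)$ has size at least $\frac14\,2^{F/(90k^2M)}$.

We have $\log N\le2F$. Applying (b) to the numbers $\lfloor n_i/7\rfloor$ therefore gives worst-case size $2^{\Theta(F)}$ for fixed $k$, $n_1\ge14$ and $M=1$.

*Proof.* Part (a) is proved in Appendix B. For (b), define the buffer expressions
$$B_1(u,o,d)=o^*,\qquad B_{n+1}(u,o,d)=\bigl(o\cup u;B_n(u,o,d);d\bigr)^*.$$
Read the letters $u,o,d$ as $+1,0,-1$. Then $B_n$ describes the sequences with sum $0$ whose partial sums lie in $\{0,\dots,n-1\}$. It has size $7n-5$. Put
$$p_i=B_{n_i}(x_i:=1.\epsilon,\ x_i:=0.\epsilon,\ x_i:=-1.\epsilon)\ ;\ x_i:=0.\epsilon ,$$
and let $Q=\cap(p_1,\dots,p_k)$ and $\bar x=(x_1,\dots,x_k)$.

Consider traces from the all-zero state. A finished thread leaves its variable at $0$, so the values of $\bar x$ sum to zero along every trace of $Q$. Conversely, a closed walk from the origin of $G$ with moves $a_1,\dots,a_\ell$ gives a trace of $Q$ on which $\bar x$ takes the values $0,a_1,\dots,a_\ell,0$.

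Let $q$ be an $M$-implementation. Let $H$ have the vertices $(c,s)$, where $c$ is a vertex of $H_q$ and $s$ is a state in which $\bar x$ is zero or a move, the auxiliary tuple has one of its at most $M$ values, and all other variables are zero. Join two vertices if their first components are equal or adjacent. Then
$$\mathrm{td}(H)\le(2k+1)M\cdot3\log(4|q|).$$

Suppose $\mathrm{td}(H)<\mathrm{td}(G)$. Extend a forcing walk for $H$ to a closed walk from the origin. Some execution of $q$ produces the corresponding trace, and this execution is a lazy walk in $H$. So there are two moments at which $q$ is at the same vertex in the same state, while the positions in $G$ differ. Deleting the part between them gives an execution of $q$ along which $\bar x$ does not sum to zero, a contradiction.

Hence $3(2k+1)M\log(4|q|)\ge F/(12k)$. The bound follows from $2k+1\le5k/2$. ∎

**Corollary 3.1 (Regular Expressions).** Fix $k\ge2$ and let $n_1$ be sufficiently large. The intersection of $k$ regular expressions of sizes at most $n_1,\dots,n_k$ has a regular expression of size $2^{O(F)}$. Over $2k$ letters, size $2^{\Omega(F)}$ can be necessary. The same holds for their shuffle.

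*Proof.* For the upper bounds, see the end of Appendix B. For the lower bounds, use the moves as letters and take the expressions $B_{n_i}(\delta_i,o_i,-\delta_i)$, which have size $O(kn_i)$. For the intersection, $o_i$ is the union of the other $2k-2$ letters. For the shuffle, $o_i=\mathbf 0$.

In both cases we obtain the language of closed walks from the origin. Deleting a segment as above shows $\mathrm{td}(H_q)\ge\mathrm{td}(G)$ for every expression $q$ of this language. Rescaling the $n_i$ by a factor $O(k)$ changes $F$ by a factor depending only on $k$. ∎

## 4 Proof Systems for SDL

### 4.1 Uniform Inferences and Unfoldings

Three points in the calculus of [1, Tables 1–4] have to be settled first.

Firstly, the rules $(\alpha,\Box\phi)$, $(;,\Box\phi)$ and $(*,\Box\phi)$ are not sound as equivalences when a program blocks. For example, the last one turns the valid formula $[\mathbf 0^*][\mathbf 0]\Box\mathit{ff}$ into the false formula $[\mathbf 0^*]\Box\mathit{ff}$. We replace them by
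$$\phi\wedge[\alpha]\phi\to[\alpha]\Box\phi,\qquad [p]\Box\phi\wedge[p][q]\Box\phi\to[p;q]\Box\phi,\qquad \phi\wedge[p^*][p]\Box\phi\leftrightarrow[p^*]\Box\phi .$$
Any other repair that is uniform in the sense of Def. 4.2 would serve equally well. Our hard formulas do not contain $\Box$.

Secondly, we use the standard notion of substitution. To form $\phi[e/x]$, neither $x$ nor a variable of $e$ may be assigned or bound in $\phi$. Where this fails, the assignment rule is used in its usual form with renaming to a fresh variable.

Thirdly, we read Table 2 of [1] literally, so a one-thread composition $\cap(p)$ is still a parallel term. We do allow it to be replaced by $p$ when $p$ is closed and sequential. If one prefers to identify $\cap(p)$ with $p$ for all closed $p$, our results cover the derivations without nested parallel terms.

We call the resulting system, with all valid arithmetic formulas as axioms, the *SDL calculus*. We will prove lower bounds for stronger systems, defined through models in which parallel terms are interpreted almost freely.

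A trace $s_0\cdots s_\ell$ has the *passages* $(s_0,s_j,s_\ell)$ for $0\le j\le\ell$. Write $\mathit{pass}(T)$ for the passages of a set $T$ of traces. A set $R$ of triples is *saturated* if $(s,m,t)\in R$ implies $(s,s,t),(s,t,t)\in R$. For saturated sets, let $(s,m,t)\in R\cdot R'$ if there is a state $r$ with
$$(s,m,r)\in R,\ (r,r,t)\in R'\qquad\text{or}\qquad(s,s,r)\in R,\ (r,m,t)\in R'.$$
This product preserves saturation, is associative, distributes over unions, and has the triples $(s,s,s)$ as its unit. The map $\mathit{pass}$ turns the concatenation $\circ$ of trace sets into this product.

**Definition 4.1 (Models).** A *model* assigns to each parallel term $Q$ a saturated set $[\![Q]\!]$, subject to three conditions.

- **(M1)** The three states of a triple agree on all variables not assigned in $Q$.
- **(M2)** Suppose $Q[e/x]$ is a permitted substitution, and let $h(s)=s[x\mapsto\mathit{val}_s(e)]$. Then $h$ maps the triples of $[\![Q[e/x]]\!]$ that begin with $s$ onto the triples of $[\![Q]\!]$ that begin with $h(s)$.
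- **(M3)** The assignment commutes with permutations of the variables.

For closed atomic $p$ put $[\![p]\!]=\mathit{pass}(\mathit{val}(p))$, and interpret $\cup$, $;$ and $*$ by union, product and the union of all powers. Then $[p]\phi$ holds at $s$ if $\phi$ holds at $t$ for all $(s,m,t)\in[\![p]\!]$. Likewise $[p]\Box\phi$ holds at $s$ if $\phi$ holds at $m$ for all these triples.

The intended semantics is the model $[\![Q]\!]=\mathit{pass}(\mathit{val}(Q))$. Formulas without $\cap$ have their intended meaning in every model.

**Definition 4.2 (Uniform Inferences).** An inference is *uniform* if, in every model in which its premises are valid, its conclusion is valid.

In particular, cut is uniform, and every valid formula without $\cap$ is a uniform axiom.

**Definition 4.3 (Unfoldings and Proofs).** Let $Q$ be a parallel term and
$$U=b\ \cup\ \beta_1;Q_1\ \cup\dots\cup\ \beta_l;Q_l\qquad(l\ge0),$$
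where $b$ is closed and sequential, each $\beta_j$ is $\mathbf 1$ or a closed macro event, and each $Q_j$ is a parallel term.

We call $U$ a *trace unfolding* of $Q$ if $\mathit{val}(U)=\mathit{val}(Q)$. We call it a *word unfolding* if $W(U)=W(Q)$, where macro events denoting the same function are identified. An *unfolding step* replaces an occurrence of $Q$ by $U$, or conversely, outside all other parallel terms.

A *trace proof* (respectively *word proof*) is a finite sequence of sequents, each obtained from earlier ones by a uniform inference or by a trace (respectively word) unfolding step. Its *width* is the largest $|b|$ in its unfolding steps.

Every word proof is a trace proof, and both systems are sound.

**Proposition 4.1 (Simulation).** A derivation in the SDL calculus yields a word proof of the same formula whose width is at most the length of the derivation in symbols.

*Proof.* By induction on programs, (M1)–(M3) hold for all closed programs. The coincidence, substitution and renaming lemmas for formulas follow in the usual way. The soundness proofs of the first-order rules and of the repaired Table 1 use only these lemmas and the clauses for atomic programs, $\cup$, $;$ and $*$. So these rules are uniform. So are the Kleene-algebra rewrites of Table 2(b) when applied outside parallel terms.

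Every other rewrite acts at or inside an outermost parallel term $Q$. Up to the uniform laws for $\mathbf 0$ and $\mathbf 1$, its result has the shape $U$:

- rule $(\cap,\mathbf 1)$ and rewrites inside $Q$ give one parallel term;
- rule $(\cap,\mathit{dis})$ gives a union of two parallel terms;
- rule $(\cap,\mathit{mer})$ gives $\alpha;Q_1$;
- rules $(\cap,\mathbf 0)$ and $(\cap,\mathit{seq})$, and the removal of $\cap$ around a sequential thread, give a sequential program $b$ that occurs in the derivation.

All these rewrites preserve words. Table 2(b) and $(\cap,\mathit{dis})$ do not change the unblocked ways of resolving choices and stars. The rules $(\cap,\mathbf 1)$, $(\cap,\mathbf 0)$ and $(\cap,\mathit{mer})$ are defining clauses of the merge. Rule $(\cap,\mathit{seq})$ combines these with Arden's rule, which holds for languages. ∎

### 4.2 Fault Models

We now build models in which parallel terms have more behaviour than they should.

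**Definition 4.4 (Fault Assignments).** A *fault assignment* gives a set $\Phi_K(w)$ of *faulty traces* for each $K\ge1$ and each word $w$ of closed macro events. It depends only on the functions denoted by the letters of $w$, and satisfies:

- **(F1)** $\Phi_{K+1}(w)\subseteq\Phi_K(w)$;
- **(F2)** $\Phi_{K+1}(\alpha w)\subseteq\mathit{val}(\alpha)\circ\Phi_K(w)\subseteq\Phi_K(\alpha w)$;
- **(F3)** conditions (M1)–(M3) hold with $w$ in place of $Q$ and the traces in $\Phi_K(w)$ in place of triples.

For a closed program $p$, put
$$\Phi(p)=\bigcap_{K\ge1}\ \mathit{pass}\Bigl(\bigcup_{w\in W(p)}\Phi_K(w)\Bigr).$$

Intuitively, $K$ measures how complicated a run must be for a fault to occur. Only the faults that occur for every $K$ count.

**Lemma 4.1 (Fault Models).** The assignment $[\![Q]\!]=\mathit{pass}(\mathit{val}(Q))\cup\Phi(Q)$ is a model. If $U$ is a trace unfolding of $Q$ with $\Phi(U)=\Phi(Q)$ and $\Phi(b)\subseteq\mathit{pass}(\mathit{val}(b))$, then $[\![U]\!]=[\![Q]\!]$ in this model.

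*Proof.* Saturation, (M1) and (M3) are preserved by unions and intersections. So is (M2), because $h$ is injective on the states that agree with $s$ outside the assigned variables.

By (F1), $\Phi(p)$ is the intersection of a decreasing sequence. Hence $\Phi(p\cup p')=\Phi(p)\cup\Phi(p')$.

For saturated $R$, we have $(s,m,t)\in[\![\alpha]\!]\cdot R$ exactly when $\alpha(s)$ is defined and $(\alpha(s),m',t)\in R$. Here $m'=\alpha(s)$ if $m=s$, and $m'=m$ otherwise. So multiplication on the left by $[\![\alpha]\!]$ commutes with intersections, and (F2) gives $\Phi(\alpha;p)=[\![\alpha]\!]\cdot\Phi(p)$. Therefore
$$[\![Q]\!]=\mathit{pass}(\mathit{val}(U))\cup\Phi(U)=\mathit{pass}(\mathit{val}(b))\cup\Phi(b)\cup\bigcup_j[\![\beta_j]\!]\cdot[\![Q_j]\!]=[\![U]\!].\qquad∎$$

## 5 Proof Length and Incompleteness of the SDL Calculus

### 5.1 Pure Signals: Doubly Exponential Proofs

Our example consists of $k$ buffers that announce their moves, and an observer that checks that none overflows or underflows.

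Let $N_i=n_1\cdots n_{i-1}$, so that $N_1=1$ and $N_{k+1}=N$. Encode a vertex $v$ of $G$ by $\#v=N+\sum_iv_iN_i$, and let $0$ encode an error. With $g_i=y/N_i-n_i\cdot(y/N_{i+1})$, define the terms
$$f_{\delta_i}=(y/N)\cdot\bigl(1-(g_i+1)/n_i\bigr)\cdot(y+N_i),\qquad f_{-\delta_i}=(y/N)\cdot\bigl((g_i+n_i-1)/n_i\bigr)\cdot(y-N_i).$$
For $y=\#v$ we have $y/N=1$ and $g_i=v_i$. So for every move $a$,
$$f_a(0)=0,\qquad f_a(\#v)=\begin{cases}\#(v+a)&\text{if }v+a\in G,\\0&\text{otherwise.}\end{cases}$$

Using pure signals $\sigma_{i,1},\sigma_{i,0},\sigma_{i,-1}$, let
$$T_i=B_{n_i}(\sigma_{i,1}.\epsilon,\ \sigma_{i,0}.\epsilon,\ \sigma_{i,-1}.\epsilon),\qquad \mathit{Obs}=\Bigl(\bigcup_{a\text{ a move}}\hat\sigma_{1,a_1}?\,.\cdots.\,\hat\sigma_{k,a_k}?\,.\,y:=f_a\,.\,\epsilon\Bigr)^*,$$
where $a_i$ is the $i$th coordinate of $a$. Put $P=\cap(T_1,\dots,T_k,\mathit{Obs})$ and
$$\varphi\ =\ \bigl(y=N\to[P]\,y\ne0\bigr).$$

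The program $P$ is well defined by Sect. 2. An unblocked step of the observer performs exactly the move made by the buffers. So, starting from $y=N$, the variable $y$ encodes the buffer levels until the observer stops, and it is constant afterwards. Hence $\varphi$ is valid.

**Theorem 5.1 (Length of Proofs).** Every word proof of $\varphi$ has width at least $\frac14 2^{F/(36k)}$. For fixed $k$, there is one of width $2^{O(F)}$.

In particular, for $n_1=\dots=n_k=2$, the formula $\varphi$ has length polynomial in $k$, and every derivation of it in the SDL calculus has length at least $\frac14\,2^{2^k/(72k)}$.

*Proof.* For the upper bound, unfold $P$ once by Theorem 3.1(a). The observer has constant size for fixed $k$, so the width is $2^{O(F)}$. The resulting valid formula contains no $\cap$ and is an axiom. We prove the lower bound in three steps.

*Step 1: the faults.* For a variable $z$ and a state $r$, write $r_d=r[z\mapsto d]$. Say that $\alpha$ *performs* the move $a$ at $(z,r)$ if $\alpha(r_d)=r_{f_a(d)}$ for $d=0$ and for all $d=\#v$. A walk in $G$ is *$K$-rich* if every walk with $K$ steps occurs in it as a contiguous part.

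A trace in $\Phi_K(w)$ is obtained as follows.

1. Choose $z$, $r$, a $K$-rich walk $v_0\cdots v_\ell$ and a factorization $w=w_1w_2w_3$, such that $w_2$ has $\ell$ letters and its $j$th letter performs $v_j-v_{j-1}$ at $(z,r)$.
2. Take a run of $w_1w_2$ that enters $w_2$ in the state $r_{\#v_0}$.
3. Append a run of $w_3$ that starts in $r_0$.

Thus the fault sets $z$ to $0$ after a rich walk.

Every $K$-step walk is the final part of a $(K+1)$-step walk. So a $(K+1)$-rich walk is $K$-rich, even after its first step is deleted. This gives (F1), and the first inclusion of (F2) when $w_1$ is empty. The other cases of (F2) remove or add the first letter of $w_1$.

For (F3), note that $z$ changes during $w_2$, so it is assigned in $w$. This gives (M1). It also shows that in a permitted substitution $[e/x]$, the variable $z$ is neither $x$ nor a variable of $e$. Hence $h$ commutes with changing $z$. Since $h$ carries the runs of any factor of $w[e/x]$ from a given state bijectively to the runs of that factor of $w$ from the image state, (M2) follows. Finally, (M3) holds because $z$ ranges over all variables.

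*Step 2: the fault model refutes $\varphi$.* Let $s(y)=N$. For each $K$, choose a closed $K$-rich walk from the origin. The word of the events $y:=f_a.\epsilon$ along its moves lies in $W(P)$. With $z=y$, $r=s$ and $w_1,w_3$ empty, it has a faulty trace from $s$ to $s[y\mapsto0]$. Thus $(s,s,s[y\mapsto0])\in\Phi(P)$.

*Step 3: small programs gain nothing from faults.* Let $b$ be closed and sequential with $\mathrm{td}(H_b)<\mathrm{td}(G)$. We show that $\Phi(b)\subseteq\mathit{pass}(\mathit{val}(b))$.

Let $\gamma$ be forcing for $H_b$. Take a walk that first visits every vertex of $G$ and then traverses $\gamma$, and let $K$ be its number of steps. Consider a faulty trace in $\Phi_K(w)$, where $w=w_1w_2w_3\in W(b)$, and fix a path of $H_b$ that spells $w$.

The walk performed by $w_2$ traverses $\gamma$ after it has visited all vertices. During that traversal, the path passes twice through one vertex of $H_b$, at different positions of $G$. The closed subpath between these passes spells a factor $w'$ of $w_2$ whose moves have non-zero sum. Inserting $n_k$ further copies of $w'$ after it gives another word of $b$.

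Run this word as follows. Follow the faulty trace up to the end of the first copy of $w'$. All states $r_{\#v}$ have then been visited. The further copies would carry the position out of $G$, so $z$ becomes $0$, and it stays $0$ during the rest of $w_2$. Then follow the given run of $w_3$ from $r_0$.

This real run has the same ends as the faulty trace and contains all its states. So it has all its passages, as required.

Now suppose that every unfolding in a word proof satisfies $\mathrm{td}(H_b)<\mathrm{td}(G)$. Word unfoldings satisfy $\Phi(U)=\Phi(Q)$. By Step 3 and Lemma 4.1, every line of the proof is valid in the fault model. By Step 2, it does not prove $\varphi$. Hence every word proof of $\varphi$ has an unfolding with
$$3\log(4|b|)\ge\mathrm{td}(H_b)\ge\mathrm{td}(G)\ge F/(12k).$$
The last statement of the theorem follows from Prop. 4.1 and $F=2^{k-1}$. ∎

### 5.2 Valued Signals: Incompleteness

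A signal value is substituted into the program text and is not stored in the state. Two threads can therefore keep an unbounded counter that no variable records. Let $P_\infty=\cap(p,q)$, where
$$p=\sigma!0.\epsilon\ ;\ \bigl(\hat\tau(u)?.\,x:=u.\epsilon\ ;\ \sigma!u.\,x:=0.\epsilon\bigr)^*,\qquad q=\bigl(\hat\sigma(v)?.\epsilon\ ;\ \tau!(v+1).\epsilon\bigr)^*.$$
The threads share no variable, and $u$ and $v$ are used only in the iteration that binds them. The program is well defined by Sect. 2.

Suppose the loop of $p$ is taken $n$ times and that of $q$ is taken $n'$ times. If $n'<n$ or $n'>n+1$, a presence test blocks. If $n'=n$, the threads exchange the values $0,1,\dots,n$. From a state with $x=0$, the successive values of $x$ are then
$$0,\ 0,\ 1,\ 0,\ 2,\ 0,\ \dots,\ n,\ 0,\tag{1}$$
and no other variable changes. If $n'=n+1$, there is one more idle instant. Hence
$$\varphi_\infty\ =\ \bigl(x=0\to[P_\infty]\,x=0\bigr)$$
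is valid.

**Theorem 5.2 (Incompleteness).** $P_\infty$ has no $M$-implementation for any finite $M$, and $\varphi_\infty$ has no trace proof. In particular, the SDL calculus is not complete relative to arithmetic.

*Proof.* Macro events are partial functions. So in the runs of a sequential program $b$, each state has at most $|b|$ different immediate successors. In (1), the all-zero state has at least $n$ of them. An $M$-implementation $b$ would therefore satisfy $M|b|\ge n$ for all $n$, which is impossible.

For the second claim, let $\Phi_K(w)$ consist of the traces $s_0\cdots s_\ell\,s_\ell[z\mapsto-1]$, for any variable $z$, such that

- $s_0\cdots s_\ell$ is a run of $w$, and
- the immediate successors of some state in this run show more than $K$ different values of $z$.

Condition (F1) is clear. Condition (F2) holds because deleting the first step loses at most one successor, and adding a step loses none. As $z$ takes two different values, it is assigned in $w$. Condition (F3) follows as in Theorem 5.1, using that $h$ is injective on the states of a run.

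Here $\Phi(\cdot)$ depends only on the trace set of a program, so $\Phi(U)=\Phi(Q)$ for every trace unfolding. By the first paragraph, $\Phi(b)=\emptyset$ for every sequential $b$. By Lemma 4.1, every formula with a trace proof is valid in this fault model.

On the other hand, (1) shows that $(s,s,s[x\mapsto-1])\in\Phi(P_\infty)$ whenever $s(x)=0$. So the model refutes $\varphi_\infty$. ∎

The step of [1] that fails is the termination of its Algorithm 1. It is argued there that only finitely many parallel terms arise by rewriting. For $P_\infty$, the terms $0+1+\dots+1$ grow without bound.

Even when a sequential equivalent exists, its size is out of control.

**Corollary 5.1 (No Computable Bound).** Among closed programs with valued signals that have a sequential equivalent, the least size of such an equivalent is not bounded by any computable function of the program length.

*Proof.* Let $P'$ be $P_\infty$ with the test $(u\le z)?$ inserted before $x:=u$. Let the sequential program $r$ simulate a deterministic two-counter machine from empty counters, without using $x$, and count its steps in $z$.

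If the machine halts after $T$ steps, only the finitely many words of $P'$ with at most $T$ iterations of the first thread can run after $r$. So $r;P'$ has a sequential equivalent. Some state has at least $T$ successors, so every equivalent has size at least $T$. A computable bound on $T$ would decide the halting problem. ∎

## 6 Related Work

### 6.1 Size of Regular Expressions

Ehrenfeucht and Zeiger [2] showed that automata can be exponentially more succinct than regular expressions. Gelade and Neven [3] proved exponential blow-up for the intersection of two expressions and doubly exponential blow-up for arbitrarily many. Gelade [6] proved doubly exponential blow-up for interleaving. So a doubly exponential growth of expressions is not itself new.

Sect. 3 builds on the method of Gruber and Holzer [4, 5]. They bound the cycle rank of control graphs by separators, and eliminate states along a recursive separation. Prop. 3.1, the last step of Appendix B, and the upper bound for the intersection of two expressions are essentially theirs. Prop. 3.2 is an undirected pumping form of McNaughton's argument on loop complexity [7]. The buffer expressions and the control graph are standard; see the survey [8].

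To our knowledge, the additions here are the matching lower bound for operands of different sizes, the tight exponent for $k\ge3$, and the trade-off with auxiliary memory against programs that may use arbitrary arithmetic. Chen [9] gave a linear lower bound on the treedepth of square grids. Our proof of Prop. 3.3 uses the standard method of canonical paths.

### 6.2 Logics for Synchronous and Concurrent Programs

The closest precedent for Sect. 5 is due to Wagemaker et al. [10]. They refuted the completeness of synchronous Kleene algebra by a countermodel in which the product of two infinite languages receives an extra value, and repaired it with a unique-fixpoint axiom. We borrow the idea of giving products spurious behaviour. Their model does not apply to SDL, since $(\cap,\mathit{seq})$ already solves finite systems of equations. Fault models respect all such solutions in Theorem 5.2, and all small ones in Theorem 5.1.

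Owicki and Gries [11] showed that their rules for shared-variable concurrency need auxiliary variables. Theorem 5.1 has a related cause: the invariant behind $\varphi$ refers to control locations, which formulas cannot mention. Here the formula remains provable, but only at doubly exponential length. In later work, Zhang [12] observes informally that the prior sequentialization of Esterel programs can be heavy. Our bounds make no claim about the operational calculus developed there.

## 7 Conclusion and Future Work

For a fixed number of sequential threads with pure signals, the cost of sequentialization is now known up to a constant factor in the exponent. Neither cut nor language-preserving simplification lets SDL proofs avoid it. With valued signals, no implementation of $(\cap,\mathit{seq})$ that preserves traces makes the repaired calculus relatively complete.

A better calculus therefore needs a rule that is neither uniform nor an unfolding. Candidates are an induction rule for parallel terms and a rule that introduces auxiliary variables. It also remains open whether the factors $k^2$ and $k$ in the lower bounds of Theorems 3.1 and 5.1 can be removed.

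## A Proofs of the Propositions on Treedepth

We use the following standard separator theorem [13]. A graph of treewidth at most $2$ on $r\ge1$ vertices has a non-empty set of at most three vertices whose removal leaves components of at most $r/2$ vertices.

*Proof of Prop. 3.1.* Besides the entry and the exit, there is one vertex for each $;$ and each $*$. Give each node of the syntax tree the bag consisting of its entry, its exit and its new vertex, if any. This is a tree decomposition of width at most $2$. Removing separators recursively gives
$$\mathrm{td}(H_p)\le3(\log(|p|+1)+1)\le3\log(4|p|).\qquad∎$$

*Proof of Prop. 3.2.* Here $G$ is any finite connected graph. A walk that contains a forcing walk is forcing, and finitely many walks in $G$ can be joined into one. We use induction on the number of vertices of $H$.

If $H$ is empty, any walk is forcing. If $H$ is disconnected, join forcing walks for its components.

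If $H$ is connected, choose $c$ with $\mathrm{td}(H-c)=\mathrm{td}(H)-1$. For every vertex $v$ of $G$, some component of $G-v$ has treedepth at least $\mathrm{td}(G)-1>\mathrm{td}(H-c)$. By induction, it contains a walk $\gamma_v$ that is forcing for $H-c$. Let $\gamma$ contain all the $\gamma_v$.

Consider a lazy walk in $H$ alongside $\gamma$. If it visits $c$ at two different positions, we are done. Otherwise there is a $v$ such that it visits $c$ only at position $v$, if at all. Then it stays in $H-c$ during $\gamma_v$, and $\gamma_v$ supplies the required pair. ∎

*Proof of Prop. 3.3.* Put $m=n_{k-1}$. Suppose first that $A<3k$. Since $G$ contains a path on $n_k$ vertices and $m\ge2$,
$$\mathrm{td}(G)\ge\log n_k\ge1+\log(n_k/m)\ge F/(3k).$$
So assume $A\ge3k$, and put $t=\lfloor A/(3k)\rfloor\ge A/(6k)$.

*Large components.* Let $X$ be a box whose side lengths sum to $L$. Join each ordered pair of its vertices by the path that corrects the coordinates in increasing order. If the $i$th leg passes through $v$, then the source agrees with $v$ after coordinate $i$ and the target agrees with $v$ before coordinate $i$. The number of such pairs is $|X|$ times the $i$th side length. So at most $|X|L$ paths pass through $v$.

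By averaging, for any vertex set $S$ there is a source with at most $|S|L$ of its paths meeting $S$. Hence, if $|S|L<|X|$, some component of $X-S$ misses at most $|S|L$ vertices of $X$.

*Blocks.* Cut $G$ along the last axis into consecutive *blocks* of length $m$, discarding any remainder. A block has $Am$ vertices and $L\le km$. So if $|S|\le t$, each block minus $S$ has a component with at least $2Am/3$ vertices, which we call its *core*.

The union of two adjacent blocks has $L\le(k+1)m$. After $S$ is removed, one of its components misses at most $t(k+1)m\le Am/2$ vertices. That component meets both cores, and therefore contains them.

Thus, for a union $I$ of consecutive blocks and $S\subseteq I$ with $|S|\le t$, all cores in $I$ lie in one component $C(I,S)$ of $I-S$. When $S$ grows, each new core lies in the old one, since both fill more than half of the block.

*Claim.* If $I$ consists of $2^j$ blocks, then $\mathrm{td}(C(I,S))\ge t-|S|+jt/2$.

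We use induction on $j$, and for fixed $j$ on $t-|S|$. If $|S|<t$, choose $v\in C(I,S)$ whose removal lowers its treedepth by one. Then $C(I,S\cup\{v\})\subseteq C(I,S)-v$, and the claim follows from the induction hypothesis.

If $|S|=t$ and $j=0$, there is nothing to prove. If $|S|=t$ and $j>0$, one half $I'$ of $I$ contains at most $t/2$ vertices of $S$. Then $C(I',S\cap I')\subseteq C(I,S)$ has treedepth at least $t/2+(j-1)t/2$. This proves the claim.

Take $S=\emptyset$ and $j=\lfloor\log(n_k/m)\rfloor$. Then
$$\mathrm{td}(G)\ge\frac t2(2+j)\ge\frac t2\bigl(1+\log(n_k/m)\bigr)\ge\frac F{12k}.\qquad∎$$

## B Proof of the Upper Bound

We prove Theorem 3.1(a). Every assignment in SDL belongs to a macro event and so takes an instant. An auxiliary variable therefore cannot be updated on a silent edge, and we first remove silent edges without destroying the separators.

*Step 1: automata for the threads.* Add to $H_{p_i}$ a loop at the exit, with a new label $\sharp$ meaning "finished". The graph has at most $n_i$ vertices and at most $n_i$ labels.

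Let the whole vertex set be the *region* of level $0$. In each region choose a separator as in Appendix A, and let the remaining components be the regions of the next level. A region of level $j$ has at most $n_i/2^j$ vertices, and any two regions are nested or disjoint. Every vertex $v$ lies in the separator of exactly one region $R(v)$.

Let $X$ be a connected set, and choose $v\in X$ with $R(v)$ of least level. Then $X$ avoids all separators of smaller level. Hence
$$R(u)\subseteq R(v)\quad\text{for all }u\in X.\tag{2}$$

Define an automaton $\mathcal A_i$ on the same vertices, without silent transitions. It has a transition $u\xrightarrow{\alpha}v$ if some path from $u$ to $v$ spells $\alpha$ and the regions $R(u),R(v)$ are nested. A state is initial if it is silently reachable from the entry, and final if it silently reaches the exit.

Clearly $\mathcal A_i$ accepts only words of $W(p_i)\sharp^*$. Conversely, take a path spelling such a word. In each of its maximal silent segments, which may be a single vertex, choose a vertex as in (2). The two ends of a labelled edge have nested regions, also by (2). So the regions of consecutive chosen vertices intersect, and are therefore nested. Thus $\mathcal A_i$ accepts exactly $W(p_i)\sharp^*$.

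*Step 2: the product.* Let $\mathcal A$ be the lock-step product of the $\mathcal A_i$. Label each transition by the merge of its labels other than $\sharp$. Omit it if all labels are $\sharp$, or if the merge blocks or is undefined. Since the signals are pure and $Q$ is well defined, $\mathcal A$ accepts $W(Q)$. It has at most $N$ states and at most $N^3$ transitions.

*Step 3: separating the product.* We delete the states in rounds $r=0,1,\dots$. Before round $r$ we have levels $j_1,\dots,j_k$ with sum $r$. The remaining states are partitioned into boxes $R_1\times\dots\times R_k$, with $R_i$ a region of level $j_i$. By the nesting condition of Step 1, no transition joins two different boxes.

Put $\lambda_i=n_i/2^{j_i}$ and choose $i$ with $\lambda_i$ maximal. From each box delete the *slice* of states whose $i$th coordinate is in the separator of $R_i$, and increase $j_i$ by one.

A box has at most $N/2^r$ states, so there are at most $\log N+1$ rounds. A slice has at most $3N/(2^r\lambda_i)$ states. We have
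$$\lambda_i\ge\lambda_k\ge n_k/2^r\qquad\text{and}\qquad\lambda_i\ge\sqrt{\lambda_{k-1}\lambda_k}\ge\sqrt{n_{k-1}n_k/2^r}.$$
So, with $\rho=n_k/n_{k-1}$, a slice of round $r$ has at most
$$c_r=3A\min\bigl(1,\sqrt{\rho/2^r}\bigr)$$
states. Summing gives $\sum_rc_r\le3A(\log\rho+5)\le15F$.

*Step 4: the auxiliary variable.* Split each slice of round $r$ into at most $\lceil c_r/M\rceil$ groups of at most $M$ states. Number the states of each group by distinct values $\nu(u)\in\{0,\dots,M-1\}$. Let $\mathit{pc}$ be a new variable. Replace each transition $u\xrightarrow{\alpha}v$ by an edge from the group of $u$ to the group of $v$, labelled
$$(\mathit{pc}=\nu(u))?\,.\,\mathit{pc}:=\nu(v)\,.\,\alpha .$$
For $M=1$ we keep the label $\alpha$. Deleting the groups round by round shows that this graph has treedepth
$$d\le15F/M+\log N+1.$$

Add a source and a sink. For each transition that leaves an initial state, add a copy of its edge that starts at the source and omits the test on $\mathit{pc}$. Then, for each edge whose transition enters a final state, add a copy that ends at the sink. If the empty word is accepted, add an edge labelled $\mathbf 1$ from source to sink. The source-to-sink paths that pass their tests on $\mathit{pc}$ correspond to the accepting computations of $\mathcal A$.

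*Step 5: state elimination.* Let $e(u,v)$ be the union of the labels of the edges from $u$ to $v$, or $\mathbf 0$ if there are none. It has size $O(N^3)$.

For a set $X$ of groups and vertices $u,v\notin X$, we build a program $E(u,X,v)$ for the paths from $u$ to $v$ that have at least one inner vertex and all inner vertices in $X$. It is omitted when $X$ is empty. We show that $(4^{\mathrm{td}(X)}-1)|X|$ occurrences of programs $e(\cdot,\cdot)$ suffice.

If $X$ is disconnected, take the union over its components. If $X$ is connected, choose $c$ such that $X'=X-c$ has smaller treedepth. Write $E'(u,v)=e(u,v)\cup E(u,X',v)$ and put
$$E(u,X,v)=E(u,X',v)\ \cup\ E'(u,c);E'(c,c)^*;E'(c,v).$$
This has at most $4(4^{\mathrm{td}(X)-1}-1)|X'|+3\le(4^{\mathrm{td}(X)}-1)|X|$ occurrences.

Let $X$ be the set of all groups, and let $q=e(\text{source},\text{sink})\cup E(\text{source},X,\text{sink})$. It has at most $4^dN$ occurrences, with $O(1)$ further operators for each. So $|q|=O(4^dN^4)=O(N^6\,2^{30F/M})$. By Step 4 it is an $M$-implementation of $Q$, and $W(q)=W(Q)$ when $M=1$. ∎

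For Corollary 3.1, take $M=1$, omit $\sharp$, and use the usual product automaton for intersection or shuffle in Step 2. It has at most $N^3$ transitions, each of which changes every coordinate along a transition of $\mathcal A_i$ or not at all. Steps 3–5 therefore apply unchanged.
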